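# Filter-Free Distributed Average Tracking for Second-order Agents with a Common Unknown Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether second-order agents need filters to track the average of their reference inputs when agents and references share an unknown Lipschitz nonlinearity. It is shown that they do not. On every connected undirected graph, a feedback law without internal states achieves exact tracking from all initial conditions, at an exponential rate. The law uses the number of agents, the Lipschitz constants and one marked edge. It is time invariant if a bound on the spread of the references is known, and otherwise uses an exponentially growing gain. The idea is to give one agent a negative weight, so that the weights sum to zero and the tracking error itself serves as the integrator of a super-twisting loop. Conversely, locally bounded time-invariant laws need the bound on the spread whenever some agent lacks access to two references. For a class of time-invariant laws containing the usual signum designs, in which no agent has all the references, zero-sum weights are necessary and agent-specific biases cannot all be rejected.

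## I. INTRODUCTION

In distributed average tracking, each agent holds one time varying reference input, and all agents must follow the average of these inputs through local interaction. The problem arises in sensor fusion, distributed optimization and formation control; see [2] for a survey.

Linear estimators are exact only for restricted classes of inputs [2]. Exact non-smooth estimators are given in [3] for inputs with bounded derivatives, and in [4] without special initialization. Refs. [5] and [6] use higher-order sliding modes to recover the average together with its derivatives. Each of these estimators has internal states at every agent.

For physical double integrators, the law in [7] relies on exactly known dynamics and correct initialization, while the laws in [8] use filters and the reference accelerations. Ghapani, Rahili and Ren [1] add an unknown Lipschitz term to the dynamics of both agents and references. They note that this term destroys the conservation law behind [7], and they conclude that a local filter is essential. Filters are also used for heterogeneous nonlinear terms in [9], where they are again described as necessary, and for Lipschitz-type systems in [10].

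There is a good reason for this view. Exact rejection of an unknown term calls for a feedback that switches when the agents cross the average, and no agent knows where the average is. Switching when an agent crosses its own reference leads to the median instead [11].

In this paper, the required switching is produced without a filter. One agent pursues a neighbor, and the remaining agents move away with the same switched acceleration. The switched terms then cancel in the relative motion of the pair, and the unknown terms cancel up to a Lipschitz remainder. What drives the relative motion is the error from the true average.

The resulting law (Theorem 2.4) needs no filter, initialization, reference accelerations or exchange of references. To our knowledge, it is the first time-invariant law without internal states that tracks the average exactly on general graphs under unknown nonlinear dynamics. It requires the exact number of agents, one marked edge and, for time invariance, a bound on the spread of the references. Theorems 2.7 and 2.9 then give limits of such laws.

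Several ingredients are borrowed. The edge-wise signum coupling comes from [3], and the reduction of strongly coupled agents to their averaged dynamics is familiar from [12]. The super-twisting algorithm is due to Levant [13]. Strict Lyapunov functions for it are developed in [14], and time varying gains for sliding-mode differentiators in [15]. The new step is to realize this algorithm with the physical states alone.

*Notations:* $\|\cdot\|$ is the 1-norm, $\mathbf 1_n$ is the vector of ones and $\otimes$ is the Kronecker product. The functions $\operatorname{sgn}$, with $\operatorname{sgn}(0)=0$, and $\operatorname{sig}(y)=|y|^{1/2}\operatorname{sgn}(y)$ act component-wise. The set-valued signum $\operatorname{Sgn}$ equals $[-1,1]$ at zero. The symbol $[A]$ is $1$ if the statement $A$ holds and $0$ otherwise. Differential relations hold almost everywhere. We use the fact that an absolutely continuous function has zero derivative almost everywhere on its zero set. In particular, $\frac{d}{dt}|y|=\theta\dot y$ for every choice of $\theta(t)\in\operatorname{Sgn}(y(t))$.

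## II. Problem Statement

Consider $n\ge2$ agents with positions, velocities and inputs in $\mathbb R^p$,

$$\dot x_i=v_i,\qquad \dot v_i=f(x_i,v_i,t)+u_i,\qquad i=1,\dots,n. \tag{1}$$

They interact over an undirected graph $G$ with adjacency weights $a_{ij}=a_{ji}\in\{0,1\}$.

**Assumption 2.1.** $G$ is a connected graph.

The reference inputs satisfy

$$\dot r_i=v_i^r,\qquad \dot v_i^r=f(r_i,v_i^r,t)+w_i(t), \tag{2}$$

where $w_i$ is unknown, measurable and locally bounded. The model of [1] is the case $w_i=0$. Let $\bar r$ and $\bar v^r$ be the averages of the $r_i$ and the $v_i^r$, and define the *spread*

$$\Delta(t)=\max_j\big(\|r_j-\bar r\|+\|v_j^r-\bar v^r\|+\|w_j\|\big).$$

The goal is

$$\lim_{t\to\infty}\big(\|x_i-\bar r\|+\|v_i-\bar v^r\|\big)=0,\qquad i=1,\dots,n. \tag{3}$$

The data $\omega_i$ of agent $i$ consist of $(x_j,v_j)$ for itself and its neighbors, and of $(r_j,v_j^r)$ for some or all of these agents. We say that it *has access* to those references. A *static law* has the form $u_i=k_i(\omega_i,t)$, with $k_i$ Borel and bounded on bounded sets. It is *time invariant* if $k_i$ does not depend on $t$. Solutions of the closed loop are understood in the sense of Filippov [16].

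The following estimate for a perturbed super-twisting system will be needed. It uses the standard device of adding a cross term to a power of the energy.

**Lemma 2.2.** Let $\kappa>0$ and $K\ge1$. Suppose that scalar absolutely continuous functions $\Sigma$ and $Z$ satisfy

$$\dot\Sigma=\kappa\big(-\operatorname{sig}(\Sigma)-K\Sigma-Z+P\big),\qquad \dot Z=\kappa(\theta-KZ+D),$$

where $\theta(t)\in\operatorname{Sgn}(\Sigma(t))$ and $|D(t)|\le1/5$. Define

$$h=\big(|\Sigma|+\tfrac12Z^2\big)^{1/2},\qquad W=\big(h^3+\tfrac12\Sigma Z\big)^{2/3}.$$

Then $0.8h^2\le W\le1.2h^2$ and

$$\dot W\le\kappa\big(-\tfrac1{24}\sqrt W-\tfrac12W+2|P|\big). \tag{4}$$

*Proof:* Rescale time so that $\kappa=1$. Put $\alpha=|\Sigma|^{1/2}\le h$ and $\beta=|Z|\le\sqrt2h$. Since

$$|\Sigma Z|=(h^2-\tfrac12\beta^2)\beta\le(2/3)^{3/2}h^3,$$

we have $0.72h^3\le W^{3/2}\le1.28h^3$, which gives the bounds on $W$.

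As a function of $(\Sigma,Z)$, $W$ is continuous, and its gradient off the line $\Sigma=0$ is bounded on bounded sets. Hence $W(t)$ is absolutely continuous, and (4) holds almost everywhere on $\{W=0\}$.

Where $W>0$, we have $\sqrt W\,\dot W=h\frac{d}{dt}h^2+\frac13\frac{d}{dt}(\Sigma Z)$, with

$$\tfrac{d}{dt}h^2=\theta\dot\Sigma+Z\dot Z\le-\alpha-K(\alpha^2+\beta^2)+\tfrac15\beta+|P|,$$

$$\tfrac{d}{dt}(\Sigma Z)\le\alpha\beta-\beta^2+\tfrac65\alpha^2+2K\alpha^2\beta+\beta|P|.$$

Using $2\alpha\beta\le\alpha^2+\beta^2$, the terms without $K$ or $P$ contribute at most

$$-\alpha^2+\tfrac{\sqrt2}5h^2+\tfrac13\big(1.7\alpha^2-\tfrac12\beta^2\big)\le-\big(\tfrac13-\tfrac{\sqrt2}5\big)h^2\le-\tfrac1{20}h^2.$$

The terms with $K$ contribute at most $-\frac23Kh(\alpha^2+\beta^2)\le-\frac23h^3$. Those with $P$ contribute at most $\frac32h|P|$. Dividing by $\sqrt W$ and using the bounds on $W$ gives (4). ∎

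### A. Main Result

In this subsection, a static law is designed under the condition on $f$ used in [1].

**Assumption 2.3.** The unknown function $f$ is measurable in $t$ and satisfies $f(0,0,t)=0$. For known $\rho_1,\rho_2>0$,

$$\|f(x,v,t)-f(x',v',t)\|\le\rho_1\|x-x'\|+\rho_2\|v-v'\|.$$

Set $\rho=1+\rho_1+\rho_2$, $N=n-1$ and $\nu=n/N$. Label the agents so that agent $n$ is a leaf of a spanning tree of $G$ and agent $1$ is its neighbor in that tree. Then agents $1,\dots,N$ induce a connected graph. Define

$$s_i=x_i+v_i,\qquad s_i^r=r_i+v_i^r,\qquad e_i=s_i-s_i^r,\qquad \sigma=s_1-s_n.$$

Let $\psi(t)=\gamma e^{\mu t}$, with $\gamma>0$ and $\mu\ge0$. Agents $i=1,\dots,N$ use

$$u_i=-\kappa e_i-2N\kappa\psi\sum_{j=1}^Na_{ij}\operatorname{sgn}(s_i-s_j)+[i=1]\,N\kappa\psi\operatorname{sgn}(\sigma), \tag{5}$$

and agent $n$ uses

$$u_n=\frac\kappa Ne_n+\kappa\psi\operatorname{sgn}(\sigma)+\kappa\sqrt{\nu\psi}\,\operatorname{sig}(\sigma)+\kappa\nu\sigma. \tag{6}$$

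Two signs are the reverse of the usual ones: agent $n$ is repelled by its own reference, and agent $1$ is repelled by agent $n$. As a result, every signum term cancels under the weights $1,\dots,1,-N$:

$$\sum_{i=1}^Nu_i-Nu_n=-\kappa\sum_{i=1}^ne_i-N\kappa\big(\sqrt{\nu\psi}\,\operatorname{sig}(\sigma)+\nu\sigma\big). \tag{7}$$

**Theorem 2.4.** Suppose that Assumptions 2.1 and 2.3 hold, that $\kappa\ge30p\rho+4\mu$, and that $\Delta(t)\le\psi(t)/10$ for all sufficiently large $t$. Then every solution of (1), (5), (6) extends to $[0,\infty)$ and satisfies

$$\|x_i-\bar r\|+\|v_i-\bar v^r\|=O(e^{-t/2}),\qquad i=1,\dots,n.$$

In particular:

1. If $\Delta(t)\le\Delta_0$ for a known $\Delta_0>0$, the time-invariant law with $\mu=0$ and $\gamma=10\Delta_0$ achieves (3).
2. If all $w_i=0$, the law with $\mu=\rho$ and any $\gamma>0$ achieves (3) for all references, bounded or not.

*Proof:* There are three steps. We first show that $s_1,\dots,s_N$ agree after a finite time, then bound the unknown term, and finally apply Lemma 2.2.

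The closed loop has linear growth in the state, so solutions do not escape in finite time. Every Filippov solution satisfies (5) and (6) with $\operatorname{sgn}(s_i-s_j)$ replaced by some $\theta_{ij}=-\theta_{ji}\in\operatorname{Sgn}(s_i-s_j)$, and with both occurrences of $\operatorname{sgn}(\sigma)$ replaced by the same $\theta\in\operatorname{Sgn}(\sigma)$.

Let $g(x,v,t)=v+f(x,v,t)$ and $g_i=g(x_i,v_i,t)$. Then

$$\dot x_i=-x_i+s_i,\qquad \dot s_i=g_i+u_i.$$

With $s=x+v$ and $s'=x'+v'$, Assumption 2.3 gives

$$\|g(x,v,t)-g(x',v',t)\|\le\rho\big(\|x-x'\|+\min\{\|v-v'\|,\|s-s'\|\}\big). \tag{8}$$

Put $\bar s^r=\bar r+\bar v^r$ and $\delta_i=s_i^r-\bar s^r$, so that $\sum_{i=1}^n\delta_i=0$ and $\|\delta_i\|\le\Delta$. We consider only times after which $\Delta\le\psi/10$.

*Step 1.* All agent indices in this step lie in $\{1,\dots,N\}$. Define

$$V=\sum_{i<j}\|s_i-s_j\|,\qquad X=\sum_{i<j}\|x_i-x_j\|,\qquad \pi_i=\sum_j\operatorname{sgn}(s_i-s_j).$$

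Then $\sum_i\pi_i=0$, and

$$\dot V=\sum_{i<j}\operatorname{sgn}(s_i-s_j)^T(\dot s_i-\dot s_j)=\sum_i\pi_i^T\dot s_i.$$

Write $-\kappa e_i=-\kappa s_i+\kappa\bar s^r+\kappa\delta_i$. The common term $\kappa\bar s^r$ contributes nothing to $\dot V$. By (8), the terms $g_i-\kappa s_i$ contribute at most $\rho(X+V)-\kappa V$.

Consider the remaining terms in one coordinate $k$. If all $s_{ik}$ are equal, then all $\pi_{ik}$ vanish. Otherwise, the largest and smallest values of $s_{ik}$ are attained on disjoint sets $I_+$ and $I_-$, and

$$\max_i\pi_{ik}-\min_i\pi_{ik}=2N-|I_+|-|I_-|\ge N.$$

The difference $\pi_{ik}-\pi_{jk}$ has the same sign as $s_{ik}-s_{jk}$. Connectivity therefore gives

$$\sum_i\pi_{ik}\sum_ja_{ij}\theta_{ijk}=\sum_{i<j}a_{ij}|\pi_{ik}-\pi_{jk}|\ge N.$$

Since $|\pi_{ik}|\le N$, this coordinate contributes at most

$$N^2\kappa\Delta-2N^2\kappa\psi+N^2\kappa\psi\le-\kappa\gamma/2.$$

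Consequently,

$$\dot V\le-(\kappa-\rho)V+\rho X-\tfrac12\kappa\gamma\,[V>0],\qquad \dot X\le-X+V.$$

It follows that $\frac{d}{dt}(V+2\rho X)\le-\frac12(V+2\rho X)$, so $X\to0$. Eventually $\dot V\le-\kappa\gamma/4$ whenever $V>0$. Hence $s_1=\dots=s_N$ from some time $T_1$ on.

*Step 2.* For $t\ge T_1$, let $z=s_1-\bar s^r$. Then

$$\frac1N\sum_{i=1}^Ne_i=z+\frac{\delta_n}N,\qquad e_n=z-\sigma-\delta_n.$$

Averaging the equations of the first $N$ agents removes the $\theta_{ij}$. With $\bar g=\frac1N\sum_{i=1}^Ng_i$, we obtain

$$\dot s_1=\bar g-\kappa z-\tfrac\kappa N\delta_n+\kappa\psi\theta,$$

$$\dot s_n=g_n+\tfrac\kappa Nz-\tfrac\kappa N\delta_n+\kappa\psi\theta+\kappa\sqrt{\nu\psi}\,\operatorname{sig}(\sigma)+\kappa\sigma.$$

Therefore

$$\dot\sigma=-\kappa\sqrt{\nu\psi}\,\operatorname{sig}(\sigma)-\kappa\sigma-\kappa\nu z+\phi,\qquad \dot z=\kappa\psi\theta-\kappa z+d, \tag{9}$$

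where

$$\phi=\bar g-g_n,\qquad d=\bar g-\frac1n\sum_{j=1}^n\big(g(r_j,v_j^r,t)+w_j\big)-\frac\kappa N\delta_n.$$

Define $\zeta=\|z\|/\psi$ and $\chi=\frac1{N\psi}\sum_{i=1}^N\|x_i-\bar r\|$. Compare each value of $g$ in $d$ with $g(\bar r,\bar v^r,t)$. By (8),

$$\|d\|/\psi\le\rho(\zeta+\chi)+(\rho+\kappa)\Delta/\psi\le\rho(\zeta+\chi)+0.11\kappa. \tag{10}$$

Since $\psi$ is nondecreasing,

$$\dot\zeta\le-(\kappa-\rho)\zeta+\rho\chi+\kappa(p+0.11),\qquad \dot\chi\le\zeta-\chi.$$

The matrix of this system is Hurwitz with nonnegative off-diagonal entries, so the comparison principle applies. Both components of its equilibrium equal

$$\frac{p+0.11}{1-2\rho/\kappa}\le\frac{15}{14}(1.11p)<1.2p.$$

Thus $\zeta,\chi\le1.2p$ from some time $T_2\ge T_1$ on. Then (10) gives $\|d\|\le0.19\kappa\psi$.

*Step 3.* For $t\ge T_2$, coordinate $k$ of (9) satisfies the hypotheses of Lemma 2.2 with

$$\Sigma=\frac{\sigma_k}{\nu\psi},\quad Z=\frac{z_k}\psi,\quad K=1+\frac\mu\kappa,\quad P=\frac{\phi_k}{\kappa\nu\psi},\quad D=\frac{d_k}{\kappa\psi}.$$

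Let $W_k$ be the corresponding function, and set

$$U=\nu\psi\sum_{k=1}^pW_k,\qquad Y=\frac1N\sum_{i=1}^N\|x_i-x_n\|.$$

Lemma 2.2 gives $\|\sigma\|\le\frac54U$, and (8) gives $\|\phi\|\le\rho(Y+\frac54U)$. Moreover,

$$\dot U\le(\mu-\tfrac\kappa2)U+2\|\phi\|,\qquad \dot Y\le-Y+\tfrac54U.$$

Hence

$$\tfrac d{dt}(U+4\rho Y)\le\big(\mu-\tfrac\kappa2+\tfrac{15}2\rho\big)U-2\rho Y\le-\tfrac12(U+4\rho Y).$$

So $\sigma$ and $\phi$ are $O(e^{-t/2})$.

To estimate $z$, let $J_k=\psi^2W_k\ge0.4z_k^2$. By (4) and $\nu\ge1$,

$$\dot J_k\le(2\mu-\tfrac\kappa2)J_k+\psi\big(2|\phi_k|-\tfrac\kappa{24}\sqrt{J_k}\big).$$

Choose $C$ such that $J_k(T_2)\le C^2e^{-T_2}$ and $48|\phi_k|/\kappa\le Ce^{-t/2}$ for $t\ge T_2$. Whenever $e^tJ_k>C^2$, the last inequality gives $\dot J_k\le-J_k$. Thus $e^tJ_k$ never exceeds $C^2$, and $z=O(e^{-t/2})$.

Each $s_i-\bar s^r$ equals $z$ or $z-\sigma$. The claimed rate now follows from

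$$v_i-\bar v^r=\tfrac d{dt}(x_i-\bar r)=-(x_i-\bar r)+(s_i-\bar s^r).$$

Statement 1 is immediate. For statement 2, Grönwall's inequality applied to (2) gives $\Delta=O(e^{\lambda t})$ with $\lambda=\max\{\rho_1,1+\rho_2\}<\rho$. Hence $\Delta\le\psi/10$ eventually. ∎

**Remark 2.5.** If $\mu=0$ and $\Delta\le\gamma/10$ at all times, the tracking is also Lyapunov stable. For a small initial error $\varepsilon$, Step 1 ends at $T_1=O(\varepsilon)$. The errors have bounded derivatives while they are small, so they are still $O(\varepsilon)$ at $T_1$. The comparison system in Step 2 then starts below its equilibrium, which allows $T_2=T_1$. Step 3 holds with $C=O(\sqrt\varepsilon)$, so the errors remain $O(\sqrt\varepsilon)$.

**Remark 2.6.** Agents $1,\dots,N$ measure only $e_i$ and the signs of $s_i-s_j$. Agent $n$ measures $e_n$ and $\sigma$. As in other edge-wise signum laws, the two ends of an edge must use the same reading of its sign. The cancellation in (7) uses the exact value of $n$.

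### B. Discussion

In this subsection, the limits of time-invariant static laws are examined. The first result concerns the bound $\Delta_0$.

**Theorem 2.7.** Consider a time-invariant static law in which some agent lacks access to two references. For any $\rho_1,\rho_2>0$, there are an $f$ satisfying Assumption 2.3 and bounded references with $w_i=0$ such that no solution achieves (3).

*Proof:* Suppose that agent $i$ lacks access to references $j$ and $l$. Let $\mathbf e$ be the first coordinate vector. For $\Omega\ge1$ and $R\ge\max\{2n,2n\Omega/\rho_1\}$, define

$$f(x,v,t)=-n\Omega\sin(\Omega t)\min\big\{1,\max\{0,2\mathbf e^Tx/R\}\big\}\,\mathbf e.$$

This function satisfies Assumption 2.3. The references

$$r_j=\big(R+n\Omega^{-1}\sin\Omega t\big)\mathbf e,\qquad r_l=-R\mathbf e,$$

with all others zero, solve (2). Their averages are $\bar r=\Omega^{-1}\sin(\Omega t)\mathbf e$ and $\bar v^r=\cos(\Omega t)\mathbf e$.

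If (3) holds, all positions and velocities eventually have norm at most $2$. The references available to agent $i$ are zero. Hence eventually $\|\dot v_i\|\le M$, with $M$ independent of $\Omega$ and $R$. But (3) also forces $v_i$ to change by at least $1$ on arbitrarily late intervals of length $\pi/\Omega$. This is impossible for $\Omega>\pi M$. ∎

**Remark 2.8.** A similar obstruction affects the first theorem of [1], which asserts tracking without a bound on the references. Take $f=0$, $r_1=0$, and all other references equal to $R\mathbf e$. With the gains $\kappa,\alpha,\gamma$ of [1], the filter output $\hat r_1$ of agent 1 satisfies

$$\ddot{\hat r}_1+\kappa\dot{\hat r}_1+\kappa\hat r_1\in[-\alpha\gamma,\alpha\gamma]^p.$$

Its ultimate bound is independent of $R$. Since $x_1$ follows $\hat r_1$, the goal fails for large $R$, so that theorem does not hold as stated. Its proof treats a signum term as vanishing when its argument tends to zero. Statement 2 of Theorem 2.4 solves the problem posed there, at the cost of a growing gain.

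Call a time-invariant static law *regular* if $u_i=\Phi_i(\omega_i,\vartheta_i(\omega_i))$, where $\Phi_i$ is continuous and $\vartheta_i$ is a bounded Borel map with finitely many components, each of one of two types:

- **(R1)** it is unchanged when the same vector is added to all agent positions;
- **(R2)** it is the signum of an affine function of $\omega_i$.

This class allows continuous state-dependent gains, arbitrary bounded switching functions of relative states, and terms such as $\operatorname{sgn}(e_i)$. The law (5), (6) with $\mu=0$ is regular and uses only (R1).

Say that a law *succeeds for* $\Delta_0>0$ if all its maximal solutions achieve (3), for every $f$ satisfying Assumption 2.3 and all references with $\Delta\le\Delta_0$. For fixed constant references, let $F(c)\subset\mathbb R^{np}$ be the Filippov set of $u=(u_1,\dots,u_n)$ at the state $x_i=c$, $v_i=0$. This set is nonempty, convex and compact, and it does not depend on $f$ or the $w_i$.

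**Theorem 2.9.** Suppose that a regular law succeeds for some $\Delta_0>0$.

(a) Assume that no agent has access to all references. For almost every constant $(r_1,\dots,r_n)$ with $\max_j\|r_j-\bar r\|<\Delta_0$, there are $m_1,\dots,m_n\in\mathbb R^p$, not all zero, such that

$$\sum_im_i=0,\qquad \sum_im_i^Tu_i\le0\quad\text{for all }u\in F(\bar r).$$

If $f=0$ and constant biases $b_i$ with $\sum_im_i^Tb_i<0$ are added to the $\dot v_i$, then no solution achieves (3), however small the biases are.

(b) Assume that the law uses only (R1). Then there is no transitive group of permutations of the agents such that permuting the states and references permutes the inputs in the same way. In particular, the agents on a ring cannot all use the same rule.

*Proof:* We begin with an observation. Let $f$ depend only on $x$, let the references and biases be constant, and suppose that a solution achieves (3). Then

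$$-\big(f(\bar r)+b_i\big)_{i=1}^n\in F(\bar r). \tag{11}$$

Otherwise, strict separation and upper semicontinuity of the Filippov set would give a linear function of the velocities whose derivative is eventually bounded below by a positive constant. This contradicts $v_i\to0$.

(a) Consider a component $\operatorname{sgn}(\ell(\omega_i))$ that is not of type (R1). At the state $x_j=c$, $v_j=0$, we have $\ell=a^Tc+\ell_0(r)$, where $a\ne0$ and the affine function $\ell_0$ omits at least one reference. Thus $a^T\bar r+\ell_0(r)$ is a nonconstant affine function of $r=(r_1,\dots,r_n)$. Exclude the finitely many hyperplanes on which these functions vanish. Also exclude the null set on which $\bar r\in\{0,r_1,\dots,r_n\}$.

For each remaining $r$, all these components are constant near the target state. Hence every $\vartheta_i$ is unchanged there by small common shifts of the positions. Uniform continuity of the $\Phi_i$ on compact sets gives $F(c)\to F(\bar r)$ in Hausdorff distance as $c\to\bar r$.

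If $0$ were interior to $F(\bar r)$, convexity would give $0\in F(c)$ for some $c\ne\bar r$. Then $x_i\equiv c$ would be a solution for $f=0$, contradicting success. Therefore some $m\ne0$ satisfies $m^Tu\le0$ on $F(\bar r)$.

Choose a scalar Lipschitz function $\eta$ with $\eta(\bar r)=1$ and $\eta(0)=\eta(r_j)=0$ for all $j$. For all small $q\in\mathbb R^p$, the function $f=\eta(x)q$ satisfies Assumption 2.3, and the constant references solve (2) with $w_j=0$. By (11), $-\mathbf 1_n\otimes q\in F(\bar r)$ for all small $q$. This forces $\sum_im_i=0$.

Finally, if $m^Tb<0$, then $-b\notin F(\bar r)$. The statement on biases follows from (11).

(b) Suppose that such a group exists, and take all $r_j=r_0\ne0$. Choose a Lipschitz $\eta$ with $\eta(0)=0$ and $\eta(r_0)=1$. With $f=\eta(x)q$ and $w_j=-q$, (11) gives $-\mathbf 1_n\otimes q\in F(r_0)$ for all small $q$. Hence the convex set

$$\bar F(c)=\Big\{\frac1n\sum_iu_i:\ u\in F(c)\Big\}$$

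contains a neighborhood of zero when $c=r_0$. Because only (R1) is used, it depends continuously on $c$. So $0\in\bar F(c)$ for some $c\ne r_0$.

Take $u\in F(c)$ with $\sum_iu_i=0$. The set $F(c)$ is convex and invariant under the group, so it contains the group average of $u$. By transitivity this average is zero. Thus $x_i\equiv c$ is a solution for $f=0$ and $w_j=0$, contradicting success. ∎

**Remark 2.10.** Part (a) confirms, for regular laws, the view in [9] that heterogeneous unknown terms call for filters. It says nothing about laws that are not regular.

For (5), (6) with $\mu=0$, the effect of constant biases can be computed. They act as shifts of $r_i$ by $b_i/\kappa$ for $i\le N$, and of $r_n$ by $-Nb_n/\kappa$. The shifted references solve (2) with modified $w_i$. If their spread is at most $\gamma/10$, Theorem 2.4 gives

$$x_i-\bar r\to\frac1{n\kappa}\Big(\sum_{j=1}^Nb_j-Nb_n\Big).$$

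## III. CONCLUSIONS

Exact distributed average tracking without filters was established for second-order agents that share an unknown Lipschitz nonlinearity with their references. Given the number of agents and one marked edge, weights that sum to zero turn the physical network into a super-twisting system. The law is time invariant under a known bound on the spread of the references, and uses a growing gain otherwise. Time-invariant static laws cannot dispense with the bound when some agent lacks access to two references. For regular laws in which no agent has all the references, zero-sum weights are necessary and exactness does not extend to agent-specific biases.
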